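\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\md}{\mathit{md}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\at}{\mathit{at}}
\newcommand{\done}{\mathit{done}}
\newcommand{\last}{\mathit{last}}
\newcommand{\stp}{\mathit{stop}}
\newcommand{\bisim}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
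\newcommand{\cF}{\mathcal{F}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\ExpSpace}{\textnormal{\textsc{ExpSpace}}}
\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}
\newcommand{\PSpace}{\textnormal{\textsc{PSpace}}}
\newcommand{\Tower}{\textnormal{\textsc{Tower}}}
\newcommand{\Depth}{\textnormal{\textsc{Depth}}}
\newcommand{\Rank}{\textnormal{\textsc{Rank}}}
\newcommand{\Goal}{\textnormal{\textsc{Goal}}}
\newcommand{\Search}{\textnormal{\textsc{RankSearch}}}

\title{The Exact Complexity of Depth-Bounded Epistemic Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of depth-bounded planning in dynamic epistemic logic without common knowledge. Bolander, Burigana and Montali showed that plans within a fixed reasoning depth $b$ can be found in $(b{+}1)$-\ExpTime. We show that their existence is $b$-\ExpSpace-complete, with hardness for two $\Sfive$ agents and propositional actions. The upper bound holds for a larger class of plans: modal depth can be replaced by \emph{rank}, which counts only alternations between boxes and diamonds. We then show that rank is the exact measure for each individual goal. Fix a goal, a bound $c$ on the total modal depth of the actions in a plan, and either arbitrary or $\Sfive$ frames. Plan existence is then $(r{+}c)$-\ExpSpace-complete, where $r$ is the least rank of a formula equivalent to the goal. The only exceptions are goals that no action can turn from false to true.
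\end{abstract}

\section{Introduction}

\emph{Epistemic planning} asks for a sequence of actions that achieves a goal about what agents know, including what they know about each other. In the formulation of \citet{BA11}, based on dynamic epistemic logic (DEL) \citep{BMS98}, both states and actions are Kripke structures. The price of this generality is an undecidable plan existence problem. \citet{BCPS20} survey the decidable fragments, and \citet{Ach26} recently proved that undecidability persists with preconditions of modal depth one and no postconditions.

\citet{BBM24} obtain a terminating search by bounding the depth of reasoning. Given a bound $b$, their basic algorithm explores the action sequences whose total modal depth, added to that of the goal, is at most $b$. On a task $T$ with $\mathsf a$ agents and $\mathsf p$ atoms it takes time $|T|^{O(1)}\exp_2^{b+1}O(\mathsf a{+}\mathsf p)$, where $\exp_2^0x=x$ and $\exp_2^{n+1}x=2^{\exp_2^nx}$. This extends the $(d{+}1)$-\ExpTime{} bound for propositional actions and goals of modal depth $d$ \citep{YWL13,AMP14}. As far as we know, these are the best upper bounds available, and the exact complexity is open in both settings. It is known in special cases. Classical planning is \PSpace-complete \citep{Byl94}, conformant planning is \ExpSpace-complete \citep{HJ99}, and DEL planning with propositional preconditions and no postconditions is \PSpace-complete \citep{CMS16}.

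The closest results outside planning concern model checking of knowledge and time under synchronous perfect recall. For explicitly given systems, \citet{BMM24} obtain tight space bounds in terms of the number of alternations between \emph{agents}. \citet{CL10} show, for a logic with past time, that positive and negative specifications admit bounds independent of their nesting depth. The first result leads one to expect a hierarchy of space classes in planning too, and the second suggests that modal depth can overestimate the cost of a formula.

In this paper we identify the quantity that determines this cost. We call it \emph{rank}. It counts alternations between \emph{boxes and diamonds}, and never exceeds modal depth. We make four contributions.
\begin{enumerate}
\item We give a sound and complete search for the plans whose total rank, including that of the goal, is at most a fixed $k$. It runs in $k$-\ExpSpace, whatever the modal depth of the goal and the actions (Theorems~\ref{th:sound}--\ref{th:space}).
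\item We show that plan existence is $k$-\ExpSpace-complete under a fixed bound $k$ on either rank or depth (Theorem~\ref{th:exact}). For propositional actions and unrestricted goals it is \Tower-complete (Corollary~\ref{cor:tower}).
\item For two agents, propositional actions and goals of fixed depth $b$, we show that the worst-case length of a shortest plan is $\exp_2^{b+1}(\mathsf p\pm O(1))$ (Theorem~\ref{th:length}).
\item Our main result gives the complexity of depth-bounded plan existence for \emph{every fixed goal}, over arbitrary frames and over $\Sfive$ frames (Theorem~\ref{th:class}).
\end{enumerate}
For instance, take propositional actions and the goal ``$1$ knows that $2$ knows that $1$ knows \dots\ that $q$'', nested $d\ge1$ times. The earlier bound is $(d{+}1)$-\ExpTime. We show that the problem is \ExpSpace-complete for every $d$.

\section{Preliminaries}

\paragraph{Dynamic Epistemic Logic}
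Given finite sets of atoms $p$ and agents $i$, we write formulas in negation normal form:
\[
\phi::=\top\mid\bot\mid p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Diamond_i\phi\mid\Box_i\phi .
\]
For a compound $\phi$, the formula $\neg\phi$ is obtained by pushing the negation down to the atoms, and $\phi\to\psi$ stands for $\neg\phi\vee\psi$. The \emph{modal depth} $\md(\phi)$ is the largest number of nested modalities in $\phi$.

A \emph{model} $M=(W,R,L)$ has a finite nonempty set $W$ of worlds, a relation $R_i$ on $W$ for each agent, and a set $L(w)$ of atoms, the \emph{label}, for each world. A \emph{state} is a model with an actual world. Truth is defined by the usual Kripke semantics. An \emph{event model} $A=(E,Q,\pre,\post)$ has a finite nonempty set $E$ of events, a relation $Q_i$ on $E$ for each agent, and formulas $\pre(e)$ and $\post(e,p)$, which we call its \emph{conditions}. An \emph{action} is an event model with an actual event.

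\begin{definition}[Product Update]
The worlds of $M\otimes A$ are the pairs $(w,e)$ with $(M,w)\models\pre(e)$. Agent $i$ relates $(w,e)$ to $(v,f)$ when $wR_iv$ and $eQ_if$. Atom $p$ holds at $(w,e)$ when $(M,w)\models\post(e,p)$. An action $\alpha=(A,e)$ is \emph{applicable} in $s=(M,w)$ if $s\models\pre(e)$, and then $s\otimes\alpha=(M\otimes A,(w,e))$.
\end{definition}

We let $\md(\alpha)$ be the largest modal depth of a condition of $\alpha$, and call $\alpha$ \emph{propositional} if $\md(\alpha)=0$. The class $\K$ contains all states and actions. The class $\Sfive$ contains those in which every relation is an equivalence; it is closed under product update. The letter $\cC$ denotes either class. Validity and equivalence refer to $\K$ unless a class is named.

\paragraph{Epistemic Planning}
A \emph{task} $T=(s_0,\mathcal A,\phi_g)$ consists of a state, a finite set of actions and a goal formula. It is a \emph{$\cC$-task} if the state and the actions are in $\cC$. Its $\mathsf a$ agents and $\mathsf p$ atoms are part of the input, and $|T|$ is the length of its encoding. A \emph{solution}, or \emph{plan}, is a sequence $\pi=\alpha_1,\dots,\alpha_l$ of actions of $\mathcal A$ that are applicable one after another from $s_0$, such that the final state $s_0\otimes\pi$ satisfies $\phi_g$. We put $\md(\pi)=\sum_h\md(\alpha_h)$.

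\begin{definition}
$\Depth_b$ is the problem of deciding whether a task has a solution $\pi$ with $\md(\pi)+\md(\phi_g)\le b$.
\end{definition}

The class $k$-\ExpSpace{} consists of the problems decidable in space $\exp_2^k(n^{O(1)})$, so $0$-\ExpSpace{} is \PSpace. It equals its nondeterministic version \citep{Sav70}. Hardness for these classes refers to polynomial-time many-one reductions.

\paragraph{Bisimulations}
Two states are \emph{$d$-bisimilar}, written $s\bisim_dt$, if there are relations $Z_d\subseteq\dots\subseteq Z_0$ between their worlds such that $Z_d$ links the actual worlds, $Z_0$ links only worlds with equal labels, and, whenever $wZ_{h+1}w'$, each $i$-successor of either world is $Z_h$-linked to an $i$-successor of the other. Such states agree on all formulas of depth at most $d$, and there are finitely many of these formulas up to equivalence \citep{BRV01}. If $s\bisim_dt$ and a propositional action $\alpha$ is applicable in $s$, then it is applicable in $t$ and $s\otimes\alpha\bisim_dt\otimes\alpha$ \citep{YWL13,BL23}.

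A \emph{homomorphism} between states is a map on worlds that preserves edges and the actual world, and leaves labels unchanged. Homomorphisms preserve the truth of formulas without boxes.

\section{Ranks and Patterns}

A $b$-bisimulation class records the truth value of every formula of depth $b$. A search that runs backwards from the goal needs much less information. We first define the measure that governs how much it needs.

\begin{definition}[Rank]
Let $\Sigma_0=\Pi_0$ be the set of propositional formulas. Let $\Sigma_{j+1}$ be the closure of $\Pi_j$ under $\wedge$, $\vee$ and the $\Diamond_i$, and let $\Pi_{j+1}$ be the closure of $\Sigma_j$ under $\wedge$, $\vee$ and the $\Box_i$. The \emph{rank} $\rk(\phi)$ is the least $r\ge0$ with $\phi\in\Sigma_{r+1}$. The rank $\rk(\alpha)$ of an action is the maximum of $\rk(\chi)$ and $\rk(\neg\chi)$ over its conditions $\chi$. For a sequence, $\rk(\pi)=\sum_h\rk(\alpha_h)$.

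$\Rank_k$ is the problem of deciding whether a task has a solution $\pi$ with $\rk(\pi)+\rk(\phi_g)\le k$.
\end{definition}

Negation exchanges $\Sigma_j$ and $\Pi_j$, and both are contained in $\Sigma_{j+1}\cap\Pi_{j+1}$. Equivalently, $\rk(\phi)$ is the largest number of changes between diamonds and boxes along a branch of the syntax tree of $\Diamond_i\phi$. Hence rank is at most modal depth, for formulas, actions and sequences alike. An action has rank $0$ exactly when it is propositional.

\begin{example}
The formula $\Box_1\Box_2\Box_1\Box_2q$ has rank $1$, while $\Box_1\Diamond_2\Box_1\Diamond_2q$ has rank $4$. Every Boolean combination of formulas without diamonds has rank at most $1$.
\end{example}

\paragraph{Patterns}
The nodes of our search are formulas in the following normal form.

\begin{definition}[Patterns]
Let $m\ge1$. There are no $(0,m)$-patterns. For $j\ge1$, a \emph{$(j,m)$-pattern} is a formula
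\begin{equation}\label{eq:pattern}
P=\lambda\wedge\bigwedge_{N\in F}\neg N\wedge\bigwedge_{h=1}^{g}\Diamond_{i_h}P_h
\end{equation}
where $\lambda$ is a conjunction of one literal for each atom, $F$ is a set of $(j{-}1,m)$-patterns, $g\ge0$, the $P_h$ are $(j,m)$-patterns, and the \emph{number of nodes} $\|P\|=1+\sum_h\|P_h\|$ is at most $m$.

For $1\le l\le m$, let $\cD_j^m(l)$ be the set of formulas equivalent to a possibly empty disjunction of $(j,m)$-patterns with at most $l$ nodes.
\end{definition}

Thus a pattern is a tree with at most $m$ nodes, each carrying a label and a set of forbidden patterns of the previous level. The forbidden patterns do not count towards $\|P\|$. A $(j,m)$-pattern is also a $(j',m')$-pattern for all $j'\ge j$ and $m'\ge m$.

\begin{lemma}\label{lem:closure}
Let $j\ge1$. The following hold whenever the node bounds involved are at most $m$.
\begin{enumerate}
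\item $\cD_j^m(1)$ contains all propositional formulas. If $j\ge2$, it contains $\neg\phi$ for all $\phi\in\cD_{j-1}^m(m)$.
\item If $\phi\in\cD_j^m(l)$ and $\psi\in\cD_j^m(l')$, then $\phi\vee\psi\in\cD_j^m(\max(l,l'))$, $\phi\wedge\psi\in\cD_j^m(l+l'-1)$ and $\Diamond_i\phi\in\cD_j^m(l+1)$.
\item Every $\Sigma_j$-formula with at most $n$ occurrences of modalities is in $\cD_j^m(n+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A propositional formula is equivalent to a disjunction of formulas $\lambda$. Moreover, $\neg\bigvee_{N\in F}N$ is equivalent to $\bigvee_\lambda(\lambda\wedge\bigwedge_{N\in F}\neg N)$.

(2) Conjunctions and diamonds distribute over disjunctions, so it suffices to consider patterns. The conjunction of two patterns is unsatisfiable if their root labels differ, and otherwise is the pattern obtained by merging the roots. The formula $\Diamond_iP$ is equivalent to $\bigvee_\lambda(\lambda\wedge\Diamond_iP)$.

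(3) We use induction on $j$. The formula is built from $\Pi_{j-1}$-formulas by $\wedge$, $\vee$ and diamonds. These $\Pi_{j-1}$-formulas are in $\cD_j^m(1)$ by (1), where for $j\ge2$ we apply the induction hypothesis to their negations. By (2), the resulting node bound is at most one more than the number of diamonds used to combine them.
\end{proof}

\paragraph{Regression}
We move a pattern backwards through an action with the reduction axioms of DEL \citep{BMS98}; see \citet{Auc12} for an earlier use of regression in epistemic planning. For an event $e$ of $A$ and a pattern $P$ as in \eqref{eq:pattern}, define
\[
\reg_e(P)=\pre(e)\wedge\lambda^e\wedge\bigwedge_{N\in F}\neg\reg_e(N)\wedge\bigwedge_{h=1}^{g}\ \bigvee_{f:\,eQ_{i_h}f}\Diamond_{i_h}\reg_f(P_h),
\]
where $\lambda^e$ is $\lambda$ with each atom $p$ replaced by $\post(e,p)$.

\begin{lemma}\label{lem:reg}
Let $A$ be the event model of an action of rank $c$, and let its conditions contain $n$ occurrences of modalities in total. For every event $e$ and every $(j,m)$-pattern $P$:
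\begin{enumerate}
\item $(M,w)\models\reg_e(P)$ iff $(M,w)\models\pre(e)$ and $(M\otimes A,(w,e))\models P$;
\item $\reg_e(P)\in\cD_{j+c}^{m(n+1)}\bigl((n+1)\|P\|\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both claims, for all events at once, by induction on $j$ and then on $\|P\|$.

(1) Both sides fail if $\pre(e)$ is false at $w$, so assume it is true. Then $\lambda$ holds at $(w,e)$ iff $\lambda^e$ holds at $w$, and by induction $N$ holds at $(w,e)$ iff $\reg_e(N)$ holds at $w$. The $i$-successors of $(w,e)$ are the pairs $(v,f)$ with $wR_iv$, $eQ_if$ and $(M,v)\models\pre(f)$. The induction hypothesis for $P_h$ therefore gives the last conjunct.

(2) Write $\cD$ for $\cD_{j+c}^{m(n+1)}$. The formula $\pre(e)\wedge\lambda^e$ is in $\Sigma_{c+1}\subseteq\Sigma_{j+c}$ and has at most $n$ modalities, so it is in $\cD(n+1)$. By induction and Lemma~\ref{lem:closure}, each $\neg\reg_e(N)$ is in $\cD(1)$, and the $h$-th disjunction is in $\cD((n+1)\|P_h\|+1)$. Their conjunction has node bound $(n+1)+\sum_h(n+1)\|P_h\|=(n+1)\|P\|$.
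\end{proof}

For a propositional action we have $c=n=0$. Regression through any number of such actions therefore increases neither $j$ nor $m$.

\section{Rank-Bounded Regression Search}

Algorithm~\ref{alg:search} is nondeterministic. It takes a task, a bound $k$, and a function $\cost\in\{\rk,\md\}$ that says how actions are charged. In both cases $\cost(\alpha)\ge\rk(\alpha)$. A search node is a pair $(P,r)$. The pattern $P$ is a sufficient condition for the actions chosen so far to achieve the goal, and $r$ is the part of the bound already spent. Actions are emitted from last to first and are not stored. A run fails when a required choice is impossible.

\begin{algorithm}[ht]
\caption{Rank-Bounded Regression Search}\label{alg:search}
\begin{algorithmic}[1]
\Function{RankSearch}{$T=(s_0,\mathcal A,\phi_g),\,k,\,\cost$}
\State $m\gets|T|^{k+1}$; \ $r\gets\rk(\phi_g)$; \ fail if $r>k$
\State choose a $(k{+}1,m)$-pattern $P$ such that $P\to\phi_g$ is valid\label{ln:goal}
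\While{$s_0\not\models P$}
\State choose $\alpha=(A,e)\in\mathcal A$ with $r+\cost(\alpha)\le k$
\State choose a $(k{+}1,m)$-pattern $P'$ such that $P'\to\reg_e(P)$ is valid\label{ln:step}
\State emit $\alpha$; \ $P\gets P'$; \ $r\gets r+\cost(\alpha)$
\EndWhile
\State accept
\EndFunction
\end{algorithmic}
\end{algorithm}

The algorithm keeps one disjunct of each regressed formula. This is why the outermost diamonds of the goal are not charged.

\section{Soundness, Completeness and Complexity}

We write $\cost(\pi)$ for the sum of the costs of the actions in $\pi$.

\begin{theorem}[Soundness]\label{th:sound}
If a run of $\Search(T,k,\cost)$ accepts, then the emitted actions, read in reverse, form a solution $\pi$ with $\cost(\pi)+\rk(\phi_g)\le k$.
\end{theorem}

\begin{proof}
Let $\pi$ be the reversal of the current output. The loop maintains that $r=\cost(\pi)+\rk(\phi_g)\le k$, and that $\pi$ is applicable and achieves $\phi_g$ from every state satisfying $P$. This holds initially by line~\ref{ln:goal}, and is preserved by line~\ref{ln:step} and Lemma~\ref{lem:reg}(1). On acceptance, $s_0\models P$.
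\end{proof}

\begin{theorem}[Completeness]\label{th:complete}
If $T$ has a solution $\pi$ with $\cost(\pi)+\rk(\phi_g)\le k$, then some run of $\Search(T,k,\cost)$ accepts.
\end{theorem}

\begin{proof}
Let $\pi=\alpha_1,\dots,\alpha_l$ pass through the states $s_0,\dots,s_l$. The run chooses $\alpha_l,\alpha_{l-1},\dots$ in turn. It maintains that, when $\alpha_1,\dots,\alpha_h$ remain to be chosen, $P$ is an $(r{+}1,|T|^{r+1})$-pattern true in $s_h$. Since $r\le k$, the algorithm may choose such a pattern.

The goal has fewer than $|T|$ modalities. By Lemma~\ref{lem:closure}(3) it is equivalent to a disjunction of $(\rk(\phi_g){+}1,|T|)$-patterns, and we start with one that is true in $s_l$.

Suppose the invariant holds for $h\ge1$. Let $e$ be the actual event of $\alpha_h$, and let $c$ and $n$ be as in Lemma~\ref{lem:reg}. Then $n+1\le|T|^c$, because $n<|T|$ and $c=0$ implies $n=0$. By that lemma, $\reg_e(P)$ is true in $s_{h-1}$ and is equivalent to a disjunction of $(r{+}c{+}1,|T|^{r+c+1})$-patterns. We choose a disjunct $P'$ that is true in $s_{h-1}$. As $c\le\cost(\alpha_h)$, the invariant is preserved. The run accepts at the latest when $h=0$.
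\end{proof}

\begin{theorem}[Complexity]\label{th:space}
For fixed $k\ge0$, $\Search(T,k,\cost)$ uses space $\exp_2^k(|T|^{O(1)})$. Consequently $\Rank_k$ and $\Depth_k$ are in $k$-\ExpSpace.
\end{theorem}

\begin{proof}
The bound $m$ is polynomial in $|T|$. Let $n_j$ be the number of $(j,m)$-patterns, with the sets $F$ listed in a fixed order, and let $z_j$ bound their length. There are at most $4^m$ ordered trees with at most $m$ nodes. So $n_0=z_0=0$ and
\begin{equation}\label{eq:count}
n_j\le\bigl(4(\mathsf a+1)\,2^{\mathsf p+n_{j-1}}\bigr)^m,\qquad
z_j\le m\,|T|^{O(1)}\,(1+n_{j-1}z_{j-1}).
\end{equation}
For $1\le j\le k+1$, induction gives $n_j\le\exp_2^j(|T|^{O(1)})$ and $z_j\le\exp_2^{j-1}(|T|^{O(1)})$. Hence $P$ and $P'$ fit in the stated space, and so does the polynomial-time test $s_0\models P$. It remains to implement the validity tests.

Let $k\ge1$. The pattern $P$ has modal depth at most $(k+1)m$. A node of $P$ or of a forbidden pattern that lies under $h$ modalities is copied at most $|T|^h$ times in $\reg_e(P)$, and each copy contributes $|T|^{O(1)}$ symbols. So $\reg_e(P)$ has length at most $z_{k+1}|T|^{O(m)}\le\exp_2^k(|T|^{O(1)})$. Validity in multi-agent $\K$ is decidable in space polynomial in the length of the formula \citep{HM92}.

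Let $k=0$. Then $\phi_g$ and $\reg_e(P)$ contain no boxes. A $(1,m)$-pattern $P'$ is a labelled tree, which we regard as a state $t_{P'}$. It holds in a state $s$ iff there is a homomorphism from $t_{P'}$ to $s$. So for $\psi$ without boxes, $P'\to\psi$ is valid iff $t_{P'}\models\psi$. Line~\ref{ln:goal} thus checks $t_P\models\phi_g$, and line~\ref{ln:step} checks that $\alpha$ is applicable in $t_{P'}$ and $t_{P'}\otimes\alpha\models P$. Both take polynomial time.

To decide $\Rank_k$, take $\cost=\rk$. To decide $\Depth_k$, reject if $\md(\phi_g)>k$, and otherwise take $\cost=\md$ and the bound $k-\md(\phi_g)+\rk(\phi_g)\le k$. Savitch's theorem removes the nondeterminism.
\end{proof}

\section{Matching Lower Bounds}

We prove hardness in two steps. We first describe computations by quantified conditions on words. We then build tasks whose plans spell out words and whose modalities evaluate the quantifiers. The second step runs in the opposite direction to the translation of propositional DEL into automata by \citet{AMP14}.

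\subsection{Queries on Words}

\begin{definition}[Monitors and Queries]
A \emph{monitor} with $q$ tracks over a finite alphabet $\Gamma$ is a deterministic automaton $B$ with input alphabet $\Gamma\times\{0,1\}^q$ whose states are the valuations of a finite set of \emph{bits}. It is given by an initial valuation and, for each input letter and each bit, a propositional formula for the new value of that bit. One designated bit signals acceptance. A \emph{$k$-query} is an expression
\[
\Psi=\forall\bar y_1\,\exists\bar y_2\cdots\mathsf Q\bar y_k\ B(\bar y_1,\dots,\bar y_k)
\]
with $k$ alternating blocks of quantifiers. On a word $x\in\Gamma^*$, the variables range over $\{0,1\}^{|x|}$, and $B(\bar y)$ says that $B$ accepts $x$ read in parallel with the tracks $\bar y$. We call $\Psi$ \emph{satisfiable} if it is true on some word.
\end{definition}

The next lemma is a version of the nested counter construction of \citet{Sto74}; see also \citet{SVW87}. We include a proof because we need to control both the alternations and the number of bits.

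\begin{lemma}\label{lem:query}
Fix $k\ge0$.
\begin{enumerate}
\item For every language $\Lambda$ in $k$-\ExpSpace, one can compute in polynomial time from a word $w$ a $k$-query $\Psi_w$ that is satisfiable iff $w\in\Lambda$.
\item For every $n\ge1$ there is a satisfiable $k$-query of size $n^{O(1)}$, with $n+O(1)$ bits, that is false on all words shorter than $\exp_2^{k+1}n$.
\end{enumerate}
The alphabet and the quantifier prefix do not depend on $w$ or $n$.
\end{lemma}

\begin{proof}
Number the positions of a word from $0$ to $\last$. A track codes a set of positions, and a track with a single $1$ codes a position. A fixed monadic second-order condition on the word and its tracks is recognised by a fixed finite automaton \citep{Buc60}. Forming a Boolean combination of a monitor with such a condition adds $O(1)$ bits and keeps the size polynomial. In particular, we may quantify over positions.

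Let $\ell_1=2^n$ and $\ell_{h+1}=\ell_h2^{\ell_h}$, so that $\ell_h\ge\exp_2^hn$. We define formulas $\delta_h(i,j)$ expressing
\[
j=\min(i+\ell_h,\last).
\]
For $h=1$, a monitor with an $n$-bit counter and $O(1)$ further bits does this. Next, put
\[
\delta_{h+1}(i,j)=\exists Y,Z\ \bigl(\mu\wedge\forall u,v\ (\delta_h(u,v)\to\mu')\bigr),
\]
where $\mu$ and $\mu'$ are the following fixed monadic second-order conditions.
\begin{itemize}
\item[$\mu$:] The set $Y\subseteq[i,\last]$ contains $i$ and $\last$. It thus cuts $[i,\last)$ into \emph{segments}, each running from an element of $Y$ to just before the next. The track $Z$ is $0$ throughout the first segment, if there is one. The position $j$ immediately follows the first segment on which $Z$ is constantly $1$, and $j=\last$ if there is no such segment.
\item[$\mu'$:] If $i\le u<\last$, then two things hold. First, if $u\in Y$, then $v$ is the next element of $Y$. Second, if $v<\last$, then $Z(v)\ne Z(u)$ iff $Z$ is $1$ at all earlier positions of the segment of $u$.
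\end{itemize}
Assume that $\delta_h$ is correct. The constraint on $Y$ then says exactly that all segments have length $\ell_h$, except that the last may be shorter. The constraint on $Z$ says exactly that segment number $t=0,1,\dots$ holds $t\bmod2^{\ell_h}$, least significant bit first, with the last segment possibly truncated. If $i+\ell_{h+1}\le\last$, the first segment of ones is followed by position $i+\ell_{h+1}$. Otherwise only the last segment can consist of ones, and $j=\last$ in any case. So $\delta_{h+1}$ is correct.

The formula $\delta_h$ occurs in $\delta_{h+1}$ once, and negatively. By induction, $\delta_h$ has a prenex form with at most $h$ blocks, the first existential, whose matrix is a Boolean combination of one counter and $O(h)$ fixed automata.

For (2), the sentence $\exists i,j\,(i=0\wedge j<\last\wedge\delta_{k+1}(i,j))$ holds iff $\last>\ell_{k+1}$. It has $k+1$ blocks. Making the tracks of the first block part of the alphabet gives the required $k$-query.

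For (1) with $k=0$, take a monitor without tracks that stores a configuration of a polynomial-space machine for $\Lambda$ and performs one step per letter.

For (1) with $k\ge1$, take a deterministic one-tape machine for $\Lambda$ that repeats its halting configuration forever. Choose $n$ polynomial in $|w|$ so that its run on $w$ stays within $\ell_k-1$ cells. Write the run as an infinite word $\xi=\#C_0\#C_1\cdots$, where each $\#C_t$ has length $\ell_k$ and the control state is recorded in the scanned cell. There is a fixed function $\Delta$ with $\xi_{u+\ell_k}=\Delta(\xi_{u-1},\xi_u,\xi_{u+1})$ for all $u\ge1$. Let $\Psi_w$ express the following about $x$.
\begin{itemize}
\item The word $x$ begins with $\#C\#$, where $C$ is the initial configuration on $w$ padded with some number of blanks. An accepting state occurs before position $\last$.
\item For all $u,v$ with $\delta_k(u,v)$: if $u=0$, then $v<\last$ and $v$ carries the second $\#$; and if $u>0$ and $v<\last$, then $x_v=\Delta(x_{u-1},x_u,x_{u+1})$.
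\end{itemize}
The first item is checked by a deterministic automaton with $O(|w|+1)$ states, so the conjunction is a $k$-query of polynomial size. If it holds, the case $u=0$ makes $x$ agree with $\xi$ up to position $\ell_k$, and the case $u>0$ extends the agreement to all positions before $\last$. Hence the run accepts. Conversely, if the run accepts, every sufficiently long prefix of $\xi$ satisfies $\Psi_w$.
\end{proof}

\subsection{From Queries to Planning Tasks}

\begin{definition}[Templates]
A \emph{$\cC$-template} $\tau$ is a finite rooted tree whose edges carry agents. Each node $v$ has a label and a finite set $X_v$ of variables. The set $X_v$ is empty at the root, and otherwise includes the set of the parent. If $\cC=\Sfive$, consecutive edges on a branch carry different agents.

For a finite nonempty set $D$, the state $\tau[D]$ has as worlds the pairs $(v,\nu)$ with $\nu\colon X_v\to D$. Such a world has the label of $v$, and the world at the root is actual. We call $(v',\nu')$ an \emph{$i$-child} of $(v,\nu)$ if an edge carrying $i$ leads from $v$ to $v'$ and $\nu'$ extends $\nu$. If $\cC=\K$, then $R_i$ relates each world to its $i$-children. If $\cC=\Sfive$, then each class of $R_i$ consists of a world that is not an $i$-child, together with its $i$-children.
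\end{definition}

Fix a monitor $B$ with $q$ tracks over $\Gamma$. A \emph{probe} is a pair $(v,\bar z)$ of a node and a $q$-tuple of variables from $X_v$. Given a template and a set of probes, we introduce new atoms: $\done$, an atom $\at_v$ for each node, and a copy of the bits of $B$ for each probe. For $x\in\Gamma^*$, let $s_x$ be $\tau[\{0,1\}^{|x|}]$ with its labels extended as follows. The world $(v,\nu)$ satisfies $\at_v$. For each probe $(v,\bar z)$ at that node, the bits of the probe hold the state of $B$ after reading $x$ with tracks $\nu(\bar z)$. All other new atoms are false.

\begin{lemma}\label{lem:write}
There are propositional $\cC$-actions $\alpha_g$, for $g\in\Gamma$, such that $\alpha_g$ is applicable in every $s_x$ and $s_x\otimes\alpha_g$ is isomorphic to $s_{xg}$. They are inapplicable when $\done$ holds. For a fixed template, alphabet and set of probes, these actions and the state $s_\varepsilon$ for the empty word are computable from $B$ in polynomial time.
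\end{lemma}

\begin{proof}
The events, relations and actual event of $\alpha_g$ are the worlds, relations and actual world of $\tau[\{0,1\}]$. The event $(v,\kappa)$ has precondition $\at_v\wedge\neg\done$. For each probe $(v,\bar z)$, it updates the bits of the probe by the formulas of $B$ for the letter $(g,\kappa(\bar z))$. It leaves all other atoms unchanged.

The worlds of $s_x\otimes\alpha_g$ are the pairs $((v,\nu),(v,\kappa))$. Send such a pair to $(v,\nu')$, where $\nu'(y)$ is the word $\nu(y)$ followed by the bit $\kappa(y)$. This is a label-preserving bijection onto the worlds of $s_{xg}$. Now fix an agent $i$ and nodes $v,v'$. Either $R_i$ never relates a world at $v$ to a world at $v'$, or it does so exactly when their assignments agree on a set $X_u$ that is independent of $D$. In $\K$ the node $u$ is $v$, and in $\Sfive$ it is the top node of the class. Two words of equal positive length agree iff their last letters agree and the preceding parts agree. So the bijection preserves and reflects $R_i$.
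\end{proof}

To evaluate quantifiers, we add branches to the template. Let $v$ be a node and let $\eta=\mathsf Q_1\bar y_1\cdots\mathsf Q_c\bar y_c\,B(\bar z)$ have its free variables in $X_v$ and fresh bound variables. To \emph{attach} $\eta$ at $v=v_0$, add a path $v_1,\dots,v_c$ below $v$, with empty labels and $X_{v_h}=X_{v_{h-1}}\cup\bar y_h$, and add the probe $(v_c,\bar z)$. The edge into $v_h$ carries an agent $i_h$, where $i_1,i_2,\dots$ alternate between two \emph{auxiliary} agents that are used only on attached paths. Let $\hat\eta_c$ be the acceptance bit of the probe, and put
\[
\hat\eta_{h-1}=\begin{cases}
\Diamond_{i_h}(\at_{v_h}\wedge\hat\eta_h)&\text{if }\mathsf Q_h=\exists,\\
\Box_{i_h}(\at_{v_h}\to\hat\eta_h)&\text{if }\mathsf Q_h=\forall.
\end{cases}
\]
The formula $\hat\eta=\hat\eta_0$ has modal depth $c$. In both classes, the $i_h$-successors of $(v_{h-1},\nu)$ that satisfy $\at_{v_h}$ correspond exactly to the extensions of $\nu$ to $\bar y_h$. Downward induction on $h$ gives
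\begin{equation}\label{eq:attach}
\hat\eta\text{ holds at }(v,\nu)\text{ in }s_x\quad\text{iff}\quad\eta\text{ is true on }x\text{ under }\nu .
\end{equation}

\begin{theorem}\label{th:exact}
For every fixed $k\ge0$, the problems $\Depth_k$ and $\Rank_k$ are $k$-\ExpSpace-complete. Hardness holds for two-agent $\Sfive$-tasks with propositional actions and a goal that depends only on $k$.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{th:space}. Given a $k$-query $\Psi$, attach it to the one-node $\Sfive$-template, and let $T_\Psi=(s_\varepsilon,\{\alpha_g\mid g\in\Gamma\},\hat\Psi)$. By Lemma~\ref{lem:write} and \eqref{eq:attach}, the solutions of $T_\Psi$ are exactly the sequences that spell a word satisfying $\Psi$. The goal depends only on $k$ and has rank and depth $k$. Hardness follows from Lemma~\ref{lem:query}(1).
\end{proof}

The class \Tower{} consists of the problems decidable in time, or equivalently space, $\exp_2^{f(n)}1$ for an elementary function $f$. Hardness for it refers to elementary reductions \citep{Sch16}.

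\begin{corollary}\label{cor:tower}
Plan existence for propositional actions and arbitrary goals is \Tower-complete, already for two-agent $\Sfive$-tasks.
\end{corollary}

\begin{proof}
For membership, run \Search{} with $k=\rk(\phi_g)\le|T|$. By \eqref{eq:count}, it uses space bounded by a tower of height $O(|T|)$. For hardness, take a machine that runs in space $\exp_2^{f(|w|)}1$, and build $\Psi_w$ as in Lemma~\ref{lem:query} with $k=f(|w|)+1$ and $n=|w|+2$. This query has $O(k)$ variables. Its monitor combines one counter, the automaton that checks the input, and $O(k)$ copies of fixed automata. So $T_{\Psi_w}$ has $2^{O(k)}$ events and is computable in elementary time.
\end{proof}

\begin{theorem}[Plan Length]\label{th:length}
Fix $b\ge0$, and consider solvable two-agent tasks with $\mathsf p$ atoms, propositional actions and a goal of depth $b$. Each has a solution shorter than $\exp_2^{b+1}(\mathsf p+3)$. There is a constant $C$, depending on $b$, such that for every $\mathsf p>C$ some such $\Sfive$-task of size $\mathsf p^{O(1)}$ has no solution shorter than $\exp_2^{b+1}(\mathsf p-C)$.
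\end{theorem}

\begin{proof}
Propositional actions preserve $b$-bisimilarity, so a shortest solution never visits two $b$-bisimilar states. The number of $h$-bisimilarity classes is at most $t_h$, where $t_0=2^{\mathsf p}$ and $t_{h+1}=2^{\mathsf p+2t_h}$; this is the count of signatures in \citet{BBM24}. Since $8t_{h+1}\le2^{8t_h}$, we get $8t_b\le\exp_2^{b+1}(\mathsf p+3)$. For the lower bound, take $T_\Psi$ for the $b$-query of Lemma~\ref{lem:query}(2). It has at most $n+C$ atoms for a constant $C$. Put $n=\mathsf p-C$ and add unused atoms if necessary.
\end{proof}

\section{The Complexity of Each Goal}

Theorem~\ref{th:exact} gives one hard goal for each rank. We now show that every goal whose rank cannot be lowered by rewriting is just as hard, apart from a trivial case.

\begin{definition}
The \emph{semantic rank} $\rho_\cC(\phi)$ is the least rank of a formula, over the atoms and agents of $\phi$, that is $\cC$-equivalent to $\phi$. We call $\phi$ \emph{$\cC$-inert} if it is $\cC$-equivalent to a formula with no atoms and no boxes.

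For $c\ge0$, $\Goal(\cC,\phi,c)$ is the problem of deciding whether a $\cC$-task with goal $\phi$ has a solution $\pi$ with $\md(\pi)\le c$. The task may use atoms and agents that do not occur in $\phi$.
\end{definition}

Thus $\Goal(\cC,\phi,c)$ is the restriction of $\Depth_{\md(\phi)+c}$ to one goal and one class. Over $\Sfive$, the inert formulas are just the valid and the unsatisfiable ones.

\begin{example}\label{ex:semantic}
The formula $\Box_1\Box_2\Box_1\cdots q$ of depth $d\ge1$ has semantic rank $1$ in both classes. Indeed, it holds in a single reflexive $q$-world, and fails once we add a $\neg q$-world and make all relations total. So it is not preserved by homomorphisms.

The formula $\Box_1\Diamond_1q$ is $\Sfive$-equivalent to $\Diamond_1q$, so it has semantic rank $0$ over $\Sfive$. Over $\K$ its semantic rank is $2$. To see this, let $s$ be a path $w_0\to w_1\to w_2$ with $w_0$ actual and $q$ true only at $w_2$. Obtain $t$ by giving $w_0$ a further successor with empty label and no successors. The inclusion of $s$ in $t$ is a homomorphism, and so is the retraction that sends the new world to $w_1$. Hence each $w_h$ satisfies the same $\Pi_1$-formulas in both states, and the inclusion preserves $\Sigma_2$-formulas. But $\Box_1\Diamond_1q$ holds in $s$ and fails in $t$.
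\end{example}

\subsection{Guarded Templates}

An arbitrary goal need not resemble the formula $\hat\Psi$, so the reduction must adapt the states to the goal. We will take two states that the goal distinguishes, and build a template that behaves like one or the other according to the truth of a first-order sentence. The idea is modelled on the theorem on pairs of structures of \citet{AK90} in computable structure theory. We need a finite version in which the presence of each world is decided by a conjunction of atomic tests, and we prove it directly.

Fix a finite relational signature, in which nullary symbols are allowed. Structures are finite and nonempty. A \emph{guard} is a possibly empty conjunction of relational atoms. A template is \emph{guarded} if each node $v$ has a guard $\gamma_v$ over $X_v$, empty at the root and otherwise including the guard of the parent. For a structure $\fS$ with domain $D$, let $\tau[\fS]$ be the restriction of $\tau[D]$ to the worlds $(v,\nu)$ such that $\nu$ satisfies $\gamma_v$ in $\fS$. This set of worlds is closed under parents. The \emph{depth} of $(v,\nu)$ is the depth of $v$ in $\tau$.

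\begin{lemma}\label{lem:cover}
Let $\sigma$ be a label-preserving map from the worlds of $\tau[\fS]$ to those of a $\cC$-model $M$. Suppose that for every world $w$ and agent $i$:
\begin{enumerate}
\item $\sigma$ maps the $i$-children of $w$ to $i$-successors of $\sigma(w)$;
\item if $w$ has depth less than $d$ and, in case $\cC=\Sfive$, is not an $i$-child, then every $i$-successor of $\sigma(w)$ is the image of an $i$-child of $w$.
\end{enumerate}
Then $\tau[\fS]\bisim_d(M,u)$, where $u$ is the image of the actual world.
\end{lemma}

\begin{proof}
Let $w$ have depth less than $d$. We claim that $\sigma$ maps the $i$-successors of $w$ onto those of $\sigma(w)$. For $\K$ this is the hypothesis. For $\Sfive$, the class of $w$ consists of a world $w'$, which is $w$ or its parent, and the $i$-children of $w'$. By the hypotheses for $w'$, its image is the class of $\sigma(w')$, which contains $\sigma(w)$. This proves the claim. In both cases the successors of $w$ are at most one level deeper than $w$. So the relations $Z_h=\{(w,\sigma(w))\mid w\text{ has depth at most }d-h\}$ form a $d$-bisimulation.
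\end{proof}

We use the following classes of first-order formulas, taken up to logical equivalence. Let $\cE_0=\{\bot\}$. Let $\cE_{j+1}$ be the closure under $\wedge$, $\vee$ and $\exists$ of $\bot$, the guards, and the negations of $\cE_j$-formulas. By induction, $\cE_j\subseteq\cE_{j+1}$. Distributing the connectives, and using that $\cE_{j-1}$ is closed under $\vee$, we can write each $\cE_j$-formula with $j\ge1$ as a finite disjunction of formulas
\begin{equation}\label{eq:nf}
\exists\bar y\,(\gamma\wedge\neg\beta),\qquad\text{with $\gamma$ a guard and }\beta\in\cE_{j-1}.
\end{equation}

\subsection{Selectors}

In this subsection, modal formulas and models use only the atoms and agents of a fixed formula $\phi$, and $d=\md(\phi)$. For $j\ge1$ and $h\ge0$, write $u\sqsubseteq_j^hv$ if every $\Sigma_j$-formula of depth at most $h$ that is true at the world $u$ is true at the world $v$. These preorders are depth-bounded forms of the nested simulations of \citet{GV92}.

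\begin{lemma}\label{lem:order}
Let $j,r\ge1$ and $h\ge0$.
\begin{enumerate}
\item If $u\sqsubseteq_j^hv$, then $u$ and $v$ have the same label. If $u\sqsubseteq_{j+1}^hv$, then $u\sqsubseteq_j^hv$ and $v\sqsubseteq_j^hu$.
\item If $u\sqsubseteq_j^{h+1}v$ and $uR_iu'$, then $u'\sqsubseteq_j^hv'$ for some $v'$ with $vR_iv'$.
\item If $\rho_\cC(\phi)\ge r$, then some $\cC$-model has worlds $u^+\sqsubseteq_r^du^-$ such that $\phi$ is true at $u^+$ and false at $u^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The class $\Sigma_j$ contains all literals, and $\Sigma_{j+1}$ contains all $\Sigma_j$-formulas and their negations.

(2) Otherwise, for each $i$-successor $v'$ of $v$ choose a $\Sigma_j$-formula $\chi_{v'}$ of depth at most $h$ that is true at $u'$ and false at $v'$. Then $\Diamond_i\bigwedge_{v'}\chi_{v'}$ is true at $u$ and false at $v$, a contradiction.

(3) Choose finitely many representatives of the $\Sigma_r$-formulas of depth at most $d$. For a state $s$, let $\chi_s$ be the conjunction of those true in $s$. Let $\chi$ be the disjunction of the finitely many formulas $\chi_s$, as $s$ ranges over the $\cC$-states satisfying $\phi$. Then $\chi\in\Sigma_r$, and $\phi$ implies $\chi$ over $\cC$. Since $\rk(\chi)<r$, the converse fails. So some $\cC$-state $t$ satisfies $\neg\phi\wedge\chi_s$ for one such $s$. Take the disjoint union of $s$ and $t$, with their actual worlds as $u^+$ and $u^-$.
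\end{proof}

\begin{definition}[Selectors]
An \emph{$h$-selector} in a model $M$ is a sequence
\[
S=(u_0,\theta_1,u_1,\dots,\theta_n,u_n),\qquad n\ge0,
\]
of worlds $u_l$ and first-order formulas $\theta_l$, called \emph{tests}. Each step $l\in\{1,\dots,n\}$ has a \emph{level} $j_l\ge1$. We require that $\theta_l\in\cE_{j_l}$, that $u_{l-1}\sqsubseteq_{j_l}^hu_l$, and that each test implies the preceding one. Under a structure and an assignment, the \emph{index} of $S$ is the number $z$ of true tests, and its \emph{value} is $u_z$.
\end{definition}

Lemma~\ref{lem:order}(2) lets us carry a successor of the \emph{first} world of a selector along the whole sequence. The key step is that any world can be made the first one, at the cost of new variables.

\begin{lemma}\label{lem:reroot}
Let $S=(u_0,\theta_1,\dots,\theta_n,u_n)$ be an $h$-selector with free variables in $X$, and let $0\le z\le n$. There is a finite family of pairs $(\gamma,S')$, each consisting of a guard and an $h$-selector that begins with $u_z$, over $X$ and finitely many new variables, such that in every structure:
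\begin{enumerate}
\item[(i)] under every assignment that satisfies $\gamma$, the selectors $S'$ and $S$ have the same value;
\item[(ii)] every assignment to $X$ that gives $S$ index $z$ extends, for some pair $(\gamma,S')$, to an assignment that satisfies $\gamma$ and gives $S'$ index $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge1$, let $I_j=[a_j,b_j]\subseteq[0,n]$ be the largest interval containing $z$ such that every step $l$ with $a_j<l\le b_j$ has level at least $j$. Then $I_{j+1}\subseteq I_j$, $I_1=[0,n]$, and $I_j=\{z\}$ for large $j$. By downward induction on $j$, we construct families $\cF_j$ such that:
\begin{itemize}
\item each selector begins with $u_z$, ends with $u_{b_j}$, and has all levels at least $j-1$;
\item (ii) holds, and (i) holds for all assignments under which the index of $S$ lies in $I_j$.
\end{itemize}
Then $\cF_1$ proves the lemma. For large $j$, take the empty guard and the selector $(u_z)$.

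Suppose that $\cF_{j+1}$ is given. Write $I_{j+1}=[a',b']$ and $I_j=[a,b]$. We transform each pair $(\gamma,S')\in\cF_{j+1}$ in two stages. Recall that all levels of $S'$ are at least $j$.

\emph{Extending to the right.} If $b=b'$, let $S''=S'$. Otherwise step $b'+1$ of $S$ has level exactly $j$. Obtain $S''$ by replacing each test $\theta$ of $S'$ with $\theta\vee\theta_{b'+1}$ and appending
\[
\theta_{b'+1},\ u_{b'+1},\ \dots,\ \theta_b,\ u_b .
\]
All steps keep their levels, which is allowed because $\theta_{b'+1}\in\cE_j$. Each test still implies the preceding one. So $S''$ is a selector that ends with $u_b$ and has all levels at least $j$. If the index of $S$ is at most $b'$, then $\theta_{b'+1}$ is false, and $S''$ has the same index and value as $S'$. If the index of $S$ is in $(b',b]$, then all modified tests are true and the appended tests select the value of $S$. Hence $S''$ and $S$ have the same value whenever $\gamma$ holds and the index of $S$ is in $[a',b]$. Property (ii) is preserved because $z\le b'$.

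\emph{Extending to the left.} If $a=a'$, put $(\gamma,S'')$ in $\cF_j$. Otherwise step $a'$ of $S$ has level exactly $j$. By \eqref{eq:nf}, write $\theta_{a'}$ as a disjunction of formulas $\exists\bar y\,(\gamma'\wedge\neg\beta)$ with $\bar y$ fresh and $\beta\in\cE_{j-1}$. For each disjunct, put a pair $(\gamma\wedge\gamma',S''')$ in $\cF_j$, with $\bar y$ among its new variables. If $j=1$, then $\beta=\bot$ and we let $S'''=S''$. If $j\ge2$, obtain $S'''$ by replacing each test $\theta$ of $S''$ with $\theta\vee\beta$ and appending
\[
\beta,\ u_a,\ \beta\wedge\theta_{a+1},\ u_{a+1},\ \dots,\ \beta\wedge\theta_b,\ u_b .
\]
The step with test $\beta$ goes from $u_b$ back to $u_a$, and we give it level $j-1$. This is allowed: transitivity gives $u_a\sqsubseteq_j^hu_b$, so $u_b\sqsubseteq_{j-1}^hu_a$ by Lemma~\ref{lem:order}(1). The other steps keep their levels, which are at least $j$, and each test implies the preceding one. So $S'''$ is a selector of the required form.

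For (i), suppose that $\gamma\wedge\gamma'$ holds and that the index of $S$ is in $[a,b]$. If $\beta$ is true, then so are all modified tests, and the appended tests select the value of $S$. If $\beta$ is false, then $\bar y$ witnesses $\theta_{a'}$, so the index of $S$ is in $[a',b]$. In this case $S'''$ has the value of $S''$, which is the value of $S$.

For (ii), suppose that $S$ has index $z$. Take a pair and an extension under which $\gamma$ holds and $S''$ has index $0$. Since $z\ge a'$, the test $\theta_{a'}$ is true. Choose a true disjunct and values of $\bar y$ that witness it. Then $\gamma\wedge\gamma'$ holds, $\beta$ is false, and $S'''$ has index $0$.
\end{proof}

\begin{proposition}\label{prop:realise}
Let $1\le r\le\rho_\cC(\phi)$, and let $\Theta$ be a sentence in $\cE_r$. There is a guarded $\cC$-template $\tau$, over the atoms and agents of $\phi$, such that for every structure $\fS$,
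\[
\tau[\fS]\models\phi\quad\text{iff}\quad\fS\not\models\Theta .
\]
\end{proposition}

\begin{proof}
Take the model $M$ and the worlds $u^+,u^-$ of Lemma~\ref{lem:order}(3). We build $\tau$ from the root down to depth $d$. Each node $v$ at depth $d-h$ receives an $h$-selector $S_v$ in $M$ with free variables in $X_v$. All worlds of $S_v$ have the same label by Lemma~\ref{lem:order}(1), and this is the label of $v$. The root receives $(u^+,\Theta,u^-)$, with level $r$.

Let $v$ have the $(h{+}1)$-selector $S_v=(u_0,\theta_1,\dots,u_n)$. We give $v$ one child $v'$ for each choice of
\begin{itemize}
\item an agent $i$, which in case $\cC=\Sfive$ differs from the agent on the edge into $v$;
\item an index $z\le n$ and an $i$-successor $u$ of $u_z$;
\item a pair $(\gamma,S')$ from the family that Lemma~\ref{lem:reroot} gives for $S_v$, $X_v$ and $z$.
\end{itemize}
The edge to $v'$ carries $i$. The set $X_{v'}$ adds the new variables of the pair to $X_v$, and $\gamma_{v'}=\gamma_v\wedge\gamma$. Let $u'_0=u_z,u'_1,\dots$ be the worlds of $S'$, and let $j_1,j_2,\dots$ be its levels. Starting from $u''_0=u$, use Lemma~\ref{lem:order}(2) to choose $i$-successors $u''_l$ of $u'_l$ with $u''_{l-1}\sqsubseteq_{j_l}^hu''_l$. Replacing each $u'_l$ by $u''_l$ in $S'$ gives the $h$-selector $S_{v'}$. The resulting tree is finite and does not depend on any structure.

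Given $\fS$, let $\sigma(v,\nu)$ be the value of $S_v$ under $\nu$. This map preserves labels. We check the hypotheses of Lemma~\ref{lem:cover}.

Let $(v',\nu')$ be an $i$-child of $(v,\nu)$, built from the pair $(\gamma,S')$. The selectors $S_{v'}$ and $S'$ have the same tests, so $\sigma(v',\nu')$ is an $i$-successor of the value of $S'$. Since $\nu'$ satisfies $\gamma$, that value is $\sigma(v,\nu)$ by Lemma~\ref{lem:reroot}(i).

Conversely, let $(v,\nu)$ and $i$ be as in the second hypothesis. Let $z$ be the index of $S_v$ under $\nu$, and let $u$ be an $i$-successor of $\sigma(v,\nu)=u_z$. Lemma~\ref{lem:reroot}(ii) gives a pair and an extension $\nu'$ of $\nu$. For the corresponding child $v'$, the world $(v',\nu')$ belongs to $\tau[\fS]$ and $S_{v'}$ has index $0$ under $\nu'$. So $\sigma(v',\nu')=u$.

Therefore $\tau[\fS]$ is $d$-bisimilar to $(M,u^-)$ if $\fS\models\Theta$, and to $(M,u^+)$ otherwise.
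\end{proof}

\subsection{The Classification}

\begin{theorem}[Classification]\label{th:class}
Fix $\cC\in\{\K,\Sfive\}$, a formula $\phi$ and $c\ge0$. If $\phi$ is $\cC$-inert, then $\Goal(\cC,\phi,c)$ is decidable in polynomial time. Otherwise it is $(\rho_\cC(\phi)+c)$-\ExpSpace-complete. Hardness holds with at most two agents beyond those of $\phi$. For $c=0$ it holds with no further agents and with propositional actions only.
\end{theorem}

\begin{proof}
The projection from $s\otimes\alpha$ to $s$ preserves edges and the actual world. It therefore preserves the truth of formulas with no atoms and no boxes. So if $\phi$ is inert, the task is solvable iff $s_0\models\phi$, in which case the empty sequence is a solution.

Assume that $\phi$ is not inert, and put $r=\rho_\cC(\phi)$ and $k=r+c$. For membership, replace $\phi$ by a $\cC$-equivalent formula of rank $r$ and run \Search{} with bound $k$ and $\cost=\md$. Theorems~\ref{th:sound}--\ref{th:space} apply. For hardness, take a language in $k$-\ExpSpace{} and its $k$-queries $\Psi_w$ from Lemma~\ref{lem:query}(1).

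\emph{Case $r\ge1$.} Separating the first $r$ quantifier blocks from the last $c$, we can write $\neg\Psi_w$ as
\[
\exists\bar y_1\,\neg\exists\bar y_2\cdots\neg\exists\bar y_r\ \eta(\bar y_1,\dots,\bar y_r).
\]
Here $\eta$ is prenex with $c$ blocks, and its matrix is the monitor of $\Psi_w$ or its complement. Take a nullary relation symbol $U$ and a relation symbol $G$, and let
\[
\Theta=U\vee\exists\bar y_1\,\neg\exists\bar y_2\cdots\neg\exists\bar y_r\ G(\bar y_1,\dots,\bar y_r).
\]
This sentence is in $\cE_r$ and does not depend on $w$. Neither, then, does the guarded template $\tau$ given by Proposition~\ref{prop:realise}.

For a word $x$, let $D_x=\{0,1\}^{|x|}$. Let $\fS_x$ be the structure on $D_x$ in which $U$ is false and $G$ is the relation that $\eta$ defines on $x$. Then
\begin{equation}\label{eq:two}
\tau[\fS_x]\models\phi\ \text{ iff $\Psi_w$ is true on $x$},\qquad\text{and}\qquad\tau[D_x]\not\models\phi .
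\end{equation}
The second statement holds because $\tau[D_x]=\tau[\fS]$ for the structure $\fS$ in which $U$ is true and $G$ is total.

For each node $v$ of $\tau$ and each conjunct $G(\bar z)$ of $\gamma_v$, attach $\eta(\bar z)$ at $v$. Obtain the modal formula $\hat\gamma_v$ from $\gamma_v$ by replacing $U$ with $\bot$ and each $G(\bar z)$ with the formula $\hat\eta$ of its attached path. Apply Lemma~\ref{lem:write} to the enlarged template, ignoring the guards, to get $s_\varepsilon$ and the actions $\alpha_g$. Add one more action, $\stp$. It has a single event, related to itself for all agents, which sets $\done$ to true, changes no other atom, and has precondition
\[
\neg\done\wedge\bigwedge_{v\in\tau}(\at_v\to\hat\gamma_v).
\]
The result is a $\cC$-task with goal $\phi$, computable from $w$ in polynomial time, and $\md(\stp)\le c$.

Every applicable sequence spells a word $x$, possibly followed by one $\stp$, so it has modal depth at most $c$. The attached paths use only auxiliary agents and do not affect $\phi$. Before $\stp$, the state therefore agrees on $\phi$ with $\tau[D_x]$. The action $\stp$ is applicable because the root has the empty guard. By \eqref{eq:attach}, it deletes exactly those worlds at nodes of $\tau$ whose guards fail in $\fS_x$. Afterwards the state agrees on $\phi$ with $\tau[\fS_x]$. By \eqref{eq:two}, the task is solvable iff $\Psi_w$ is satisfiable.

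\emph{Case $r=0$.} Let $\psi$ be a formula without boxes that is $\cC$-equivalent to $\phi$. Replace each literal $p$ in $\psi$ by $\bot$ and each literal $\neg p$ by $\top$. Since $\phi$ is not inert, the new formula differs from $\psi$ on some $\cC$-state. That state and its copy with all labels emptied disagree on $\phi$. So there are $\cC$-states $s^+\models\phi$ and $s^-\not\models\phi$ that differ only in their labels.

Let $\tau$ be the tree of paths of length at most $d=\md(\phi)$ from their common actual world. If $\cC=\Sfive$, keep only the paths that never use an agent twice in a row. Regard $\tau$ as a template with no variables and empty guards, and label each path as its endpoint is labelled in $s^-$. Lemma~\ref{lem:cover}, applied to the endpoint map, gives $\tau[D]\bisim_ds^-$ for every $D$. With the labels of $s^+$ instead, it gives $d$-bisimilarity with $s^+$.

Attach $\Psi_w$, which has $c$ blocks, at the root $o$, and apply Lemma~\ref{lem:write}. Now let $\stp$ have precondition $\neg\done\wedge(\at_o\to\hat\Psi_w)$. It sets $\done$ to true, and sets each atom $p$ of $\phi$ to the disjunction of the atoms $\at_v$ for which the endpoint of $v$ satisfies $p$ in $s^+$. The goal is false before $\stp$ and true after it. By \eqref{eq:attach}, $\stp$ is applicable after spelling $x$ iff $\Psi_w$ is true on $x$. Again every applicable sequence has modal depth at most $c$, and the task is solvable iff $\Psi_w$ is satisfiable.

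In both cases, if $c=0$ then the attached paths are empty, so no auxiliary agents occur and $\stp$ is propositional.
\end{proof}

\begin{example}
Take propositional actions and the goals of Example~\ref{ex:semantic}. Planning for $\Box_1\Box_2\Box_1\cdots q$ is \ExpSpace-complete at every depth $d\ge1$. Planning for $\Box_1\Diamond_1q$ is \PSpace-complete over $\Sfive$ and $2$-\ExpSpace-complete over $\K$. If arbitrary actions are allowed and plans may have modal depth $c$, each of these bounds rises by exactly $c$ exponentials.
\end{example}

\section{Discussion}

The $(b{+}1)$-\ExpTime{} bound of \citet{BBM24} combines three costs, which our results separate. Each unit of modal depth allowed in the plan costs one exponential in the worst case, for every goal that is not inert. The goal costs one exponential for each alternation that cannot be removed by rewriting, and further nesting does not change the complexity class. The last exponential is the difference between space and time. By Theorem~\ref{th:length}, a planner that writes out its plan cannot avoid it in the worst case.

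Our space bound has $|T|$ at the top of the tower, where the earlier time bound has only $\mathsf a+\mathsf p$. It therefore does not replace the fixed-parameter tractability result of \citet{BBM24}. We have also not implemented \Search, and make no claim about its performance in practice.

The classification covers $\K$ and $\Sfive$, and for $c\ge1$ its lower bound uses up to two agents that do not occur in the goal. We leave open the classification for other frame classes, and for $c\ge1$ when only the agents of the goal are available.

\end{document}
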